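\documentclass[11pt]{article}
\usepackage{bm,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bt}{{\bm{\theta}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Information Loss of Wasserstein and Other Linear Statistics in One-dimensional Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a one-dimensional location-scale model, the estimator that minimizes the quadratic transportation cost, the $W$-estimator, consists of two linear combinations of order statistics. Amari and Matsuda showed that it is Fisher efficient for the Gaussian model. We determine how far this result can be improved. Under smoothness and tail conditions, we find the exact limit of the least Fisher information that is lost when a sample of size $n$ is reduced to $m$ linear combinations of order statistics with arbitrary weights. For the Gaussian model and fixed $m\ge2$, the limit is $\sum_{j>m}j^{-2}$ observations, even when the weights are chosen sequentially. The $W$-estimator attains the value $\pi^2/6-5/4$ for $m=2$. Thus it is not second-order efficient, and no pair of linear statistics does better in the limit. The same constant is the deficiency of the best linear unbiased estimator of the standard deviation. For $2\le m\le cn$, with a small constant $c$, the least loss in the Gaussian model has the exact order $\min\{m,\log(n/m)\}^2/m^3$.
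\end{abstract}

\section{Introduction}

Information geometry and Wasserstein geometry put different linear structures on a sample from the real line. The likelihood equation is linear in the empirical distribution. The equation that minimizes the quadratic transportation cost is linear in the empirical quantile function, that is, in the order statistics $x_{(1)}\le\dots\le x_{(n)}$. We study how much Fisher information is lost by using the second structure in place of the first.

The latter linearity was pointed out by \citet{AM2020}. For a location-scale model whose standardized quantile function is $Q$, they obtained the $W$-estimator
\begin{align}\label{West}
\hat\mu=\frac1n\sum_i x_{(i)},\qquad \hat\sigma=\sum_i k_ix_{(i)},\qquad k_i=\int_{(i-1)/n}^{i/n}Q(u)\,du,
\end{align}
and proved that it is Fisher efficient when $Q$ is Gaussian. Later work has treated affine deformation models \citep{AM2024}, attainment of the Wasserstein--Cram\'er--Rao bound \citep{NM2025,GJS2025}, and the trade-off between variance and sensitivity to noise \citep{JYGS2026}. Fisher efficiency is a first-order property. A finer criterion is the information loss of \citet{Fisher1925}, which underlies second-order efficiency \citep{Efron1975,Amari1985}. In the Gaussian model the maximum likelihood estimator (MLE) loses nothing. We ask whether the same is asymptotically true of the $W$-estimator, and, if not, what can be gained from better weights or from more linear statistics.

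Linear combinations of order statistics have a long history. \citet{Lloyd1952} derived the best linear unbiased estimator, and \citet{CGJ1967} gave first-order efficient weights. The closest second-order work is that of \citet{Helmers1982}, who obtained Edgeworth expansions for smooth weight functions and calculated deficiencies of particular estimators. In the Gaussian case, the series $\sum_{j\ge3}(\xi_j^2-1)/j$ in independent standard normal variables is known as the limit law of the correlation, Shapiro--Wilk and Wasserstein tests of normality \citep{DV1972,LSF1986,DCMR1999}. Half of its variance is the constant $\pi^2/6-5/4$ below. These results describe specified weights. Our main contribution is a sharp lower bound over all weights, which may depend on $n$ in any way, oscillate, or concentrate on a few observations. We know of no earlier bound of this kind.

Let $\Delta_{n,m}$ be the least information loss of $m$ linear statistics, in units of one observation. For smooth models satisfying a tail condition, we express $\lim_n\Delta_{n,m}$ through the Wasserstein Hessian of the score. The Gaussian, logistic, Gumbel and Student models are covered. For the Gaussian model,
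\[
\lim_{n\to\infty}\Delta_{n,m}=\sum_{j>m}\frac1{j^2}\qquad(m\ge2),
\]
and the $W$-estimator is optimal for $m=2$. The lower bound rests on one device. We reveal the sample up to a piecewise linear transport map. Every linear statistic is then exactly affine in a finite-dimensional, nearly Gaussian vector, however irregular its weights are.

Section 2 defines the information loss and its limit. We prove the lower bound in section 3 and show that it is attained in section 4. Section 5 treats the Gaussian model, including the expected transportation cost of the $W$-estimator and the variance of Lloyd's estimator. In section 6, we let $m$ grow with $n$.

\section{Linear statistics and information loss}

Let $p(x,\bt)$ be a model on the real line with $\nu$ parameters, and let $x_1,\dots,x_n$ be independent observations from $f=p(\cdot,\bt_0)$. We write $F$ for the distribution function, $Q=F^{-1}$ and $\ell=\log f$. Throughout the paper the model is \emph{regular} in the following sense. It is differentiable in quadratic mean at $\bt_0$ with nonsingular Fisher information $G_F$. The density $f$ is positive and $C^2$ on an open interval $J$ and vanishes outside $J$. The scores $\psi_1,\dots,\psi_\nu$ are $C^2$ on $J$. After a linear change of parameters, we take the scores to be orthonormal in $L^2(f)$.

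A \emph{linear statistic} of dimension $m$ is $T=(T_1,\dots,T_m)$ with
\[
T_j=\sum_i w_{ji}\,x_{(i)},
\]
where the weights are nonrandom and may depend on $n$ and $\bt_0$. We speak of a \emph{sequential} linear statistic when the weights of $T_j$ are allowed to be Borel functions of $T_1,\dots,T_{j-1}$.

Put $S_a=\sum_i\psi_a(x_i)$. A statistic $T$ has the scores $\E[S_a\mid T]$ \citep[see e.g.,][]{Pollard2011}. If $G_T$ is its Fisher information, its \emph{information loss} is therefore
\begin{align}\label{loss}
\Delta(T)={\rm tr}\,G_F^{-1}(nG_F-G_T)=\sum_{a=1}^\nu\E\,\Var(S_a\mid T).
\end{align}
Any function of $T$ loses at least as much. Let $\Delta_{n,m}$ be the infimum of $\Delta(T)$ over linear statistics of dimension $m$. In a location-scale model, the loss of a linear statistic does not depend on $\bt_0$, so the same weights serve for all parameter values.

Let $\cH$ be the space of mean-zero functions in $L^2(f)$, with inner product $\ip{\cdot}{\cdot}$ and norm $|\cdot|$. For $h\in\cH$, put
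\[
v_h(x)=-\frac1{f(x)}\int_{-\infty}^xh(y)f(y)\,dy.
\]
This is the velocity that changes $f$ in the direction $hf$, since $(fv_h)'=-hf$. When $h$ has compact support in $J$, so does $v_h$, and
\begin{align}\label{parts}
\int g'v_hf\,dx=\int ghf\,dx\qquad(g\in C^1(J)).
\end{align}
For such $h$, consider the quadratic forms
\begin{align}\label{form}
\ip{h}{A_ah}=\frac12\int\psi_a''\,v_h^2\,f\,dx .
\end{align}
The right side is half the Wasserstein Hessian of $p\mapsto\int\psi_ap\,dx$. We use the following condition.
\begin{itemize}
\item[(H)] Each form \eqref{form} is given by a symmetric Hilbert--Schmidt operator $A_a$ on $\cH$.
\end{itemize}
Let $\|\cdot\|$ be the Hilbert--Schmidt norm, $P_V$ the orthogonal projection onto $V$, and $P_V^\perp=I-P_V$. Under (H), define
\[
\delta_m=2\inf_V\sum_a\|A_a-P_VA_aP_V\|^2,\qquad
\delta_m'=2\inf_V\sum_a\|P_V^\perp A_aP_V^\perp\|^2,
\]
where $V$ runs over the subspaces of $\cH$ of dimension at most $m$ that contain $\psi_1,\dots,\psi_\nu$. We have $\delta_m'\le\delta_m$, and both are infinite for $m<\nu$.

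Below, $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The sign $\lesssim$ hides a constant that does not depend on $n$, $m$ or the index of an order statistic.

\section{Lower bound on information loss}

Fix a grid $z_0<\dots<z_{d+1}$ in $J$. Let $\cE\subset\cH$ consist of the functions $-(fv)'/f$, where $v$ is continuous, affine between grid points, and zero outside $(z_0,z_{d+1})$. This space has dimension $d$. We write $\Pi=P_\cE$.

Put $y_0=z_0$, $y_{d+1}=z_{d+1}$, and $y_j=x_{(\lceil nF(z_j)\rceil)}$ for $1\le j\le d$. For large $n$, the event $y_0<\dots<y_{d+1}$ is determined by the observations outside $(z_0,z_{d+1})$, and its probability tends to one. On this event, move each $x_{(i)}\in[y_j,y_{j+1}]$ to the point $\tilde x_i$ with the same relative position in $[z_j,z_{j+1}]$, and put $\tilde x_i=x_{(i)}$ for the other observations. We call $\omega=(\tilde x_1,\dots,\tilde x_n)$ the configuration, by analogy with the one that \citet{Fisher1934} used for affine maps. Off the event, let $\omega$ record its failure and the whole sample. If $\eta\in\cE$ is defined by $v_\eta(z_j)=\sqrt n\,(y_j-z_j)$, then
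\begin{align}\label{affine}
x_{(i)}=\tilde x_i+n^{-1/2}v_\eta(\tilde x_i).
\end{align}
Thus, given $\omega$, every linear statistic is an affine function of $\eta$.

We say that a function $Y_n$ of $(\omega,\eta)$ has \emph{quadratic part} $B$, a fixed symmetric operator on $\cE$, if
\[
Y_n=c_n(\omega)+\ip{b_n(\omega)}{\eta}+\ip{\eta}{B\eta}+o_P(1)
\]
uniformly for $\eta$ in bounded sets. No bound on $c_n$ or $b_n$ is required.

\begin{lemma}\label{normal}
There is $g_n=g_n(\omega)=O_P(1)$ such that the law of $\zeta_n=\eta-g_n$ given $\omega$ converges to the standard normal law on $\cE$ in total variation, in probability. Under {\rm(H)}, $S_a$ has quadratic part $\Pi A_a\Pi$, and its linear coefficient satisfies $b_{a,n}/\sqrt n\to\Pi\psi_a$ in probability.
\end{lemma}
\begin{proof}
Sample quantiles are $\sqrt n$-consistent, so $\eta=O_P(1)$. By \eqref{affine}, the empirical distribution of the $\tilde x_i$ converges weakly to $f$ in probability. Taylor's formula then gives the assertion on $S_a$, because
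\[
n^{-1/2}\ip{b_{a,n}}{h}=\frac1n\sum_i\psi_a'(\tilde x_i)v_h(\tilde x_i)\to\int\psi_a'v_hf\,dx=\ip{\psi_a}{h}\qquad(h\in\cE).
\]

Let $N_j$ be the number of observations in $(y_j,y_{j+1})$. It is a function of $\omega$, and $N_j/n\to F(z_{j+1})-F(z_j)$. Changing variables to the $y_j$ and the relative positions shows that the density of $\eta$ given $\omega$ is proportional to
\[
\prod_{j=0}^d(y_{j+1}-y_j)^{N_j}\prod_i f\big(\tilde x_i+n^{-1/2}v_\eta(\tilde x_i)\big).
\]
Here $y_{j+1}-y_j=(z_{j+1}-z_j)(1+n^{-1/2}v_\eta')$, with $v_\eta'$ evaluated on $(z_j,z_{j+1})$. Uniformly on bounded sets, the log density is therefore
\[
c_n(\omega)+\ip{g_n(\omega)}{\eta}-\frac12\int(v_\eta'^2-\ell''v_\eta^2)f\,dx+o_P(1).
\]
By integration by parts, the integral equals $\int(v_\eta'+\ell'v_\eta)^2f\,dx=|\eta|^2$.

Let $0<\epsilon<1/2$. Since $\eta=O_P(1)$, there is $R$ such that, with probability at least $1-\epsilon$, the ball $|\eta|\le R$ has conditional mass at least $1-\epsilon$. Its translate by $g_n/|g_n|$ then has mass at least $\frac12\exp\{|g_n|-R-\frac12-o_P(1)\}$. This cannot exceed one, so $g_n=O_P(1)$. Hence both the conditional law of $\eta$ and $N(g_n,I)$ put nearly all their mass on a large fixed ball. On that ball their densities are proportional up to a factor $1+o_P(1)$, which proves the lemma.
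\end{proof}

Let $T_n$ be a sequential linear statistic of fixed dimension $m\ge0$. Given $\omega$ and the preceding components, each component is affine in $\eta$. Let $V_n\subset\cE$ be the span of these $m$ gradients, and put $K_n=\Pi-P_{V_n}$. Both $V_n$ and $P_{V_n}\zeta_n$ are functions of $(T_n,\omega)$.

\begin{lemma}\label{fibre}
If $Y_n$ has quadratic part $B$, then
\[
1+\Var(Y_n\mid T_n,\omega)\ge(1-o_P(1))\,\sigma_n^2,
\]
where
\[
\sigma_n^2=1+2\|K_nBK_n\|^2+\big|K_n(b_n+2Bg_n+2BP_{V_n}\zeta_n)\big|^2 .
\]
\end{lemma}
\begin{proof}
If $\zeta_n$ were exactly standard normal given $\omega$, its law given $(T_n,\omega)$ would be $N(P_{V_n}\zeta_n,K_n)$, by induction on $m$. The mean total variation distance between conditional laws is at most twice the distance between the joint laws. By Lemma~\ref{normal}, the true conditional law is thus within $o_P(1)$ of this normal law.

It is consequently enough to treat deterministic sequences of values of $(T_n,\omega)$ along which this distance tends to zero, $g_n$ and $P_{V_n}\zeta_n$ are bounded, and the remainder of $Y_n$ tends to zero locally uniformly. Under the normal law, the polynomial part of $Y_n$ has variance $\sigma_n^2-1$. Subtract its mean from $Y_n$ and divide by $\sigma_n$. Every subsequence has a further subsequence along which the result converges in distribution to a quadratic polynomial of a normal vector, with variance $1-\lim\sigma_n^{-2}$. The variance is lower semicontinuous under convergence in distribution, and the claim follows.
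\end{proof}

\begin{theorem}\label{lower}
For a regular model satisfying {\rm(H)} and for fixed $m$,
\[
\liminf_{n\to\infty}\Delta_{n,m}\ge\delta_m .
\]
Any sequential linear statistics $T_n$ of dimension $m$ satisfy $\liminf_n\Delta(T_n)\ge\delta_m'$.
\end{theorem}
\begin{proof}
Take a subsequence along which $\Delta(T_n)$ tends to its lower limit $\Delta$, which we may assume finite. Further conditioning reduces \eqref{loss}, so
\[
\Delta(T_n)\ge\sum_a\E\,\Var(S_a\mid T_n,\omega).
\]
Put $B_a=\Pi A_a\Pi$. By Lemma~\ref{fibre}, the vectors $\beta_{a,n}=K_n(b_{a,n}+2B_ag_n)$ are $O_P(1)$. Along a further subsequence, $(V_n,(\beta_{a,n})_a,\zeta_n)$ converges in distribution to some $(V,(\beta_a)_a,\zeta)$. Let $K=\Pi-P_V$. Dividing $\beta_{a,n}$ by $\sqrt n$ gives $K\Pi\psi_a=0$. Thus $V$ contains every $\Pi\psi_a$ almost surely. Lemma~\ref{fibre} and Fatou's lemma give
\begin{align}\label{fatou}
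\Delta\ge\E\sum_a\Big(2\|KB_aK\|^2+|\beta_a+2KB_aP_V\zeta|^2\Big).
\end{align}
For nonrandom weights, $V_n$ and $\beta_{a,n}$ depend only on $\omega$. Then $\zeta$ is standard normal and independent of $(V,(\beta_a)_a)$, so
\begin{align}\label{fixed}
\Delta\ge\E\sum_a\Big(2\|KB_aK\|^2+4\|KB_aP_V\|^2\Big)=2\,\E\sum_a\|B_a-P_VB_aP_V\|^2 .
\end{align}

Now let the grid exhaust $J$ with mesh tending to zero. The functions $-(fv)'/f$ with $v\in C_c^1(J)$ are dense in $\cH$, because a function orthogonal to all of them has zero weak derivative. They are approximated by interpolating $v$, so $\Pi\to I$ strongly. Hence $\|B_a-A_a\|\to0$ and $\Pi\psi_a\to\psi_a$. In particular, the $\Pi\psi_a$ are eventually linearly independent, which forces $m\ge\nu$. The space
\[
V'={\rm span}(\psi_a)\oplus\big(V\ominus{\rm span}(\Pi\psi_a)\big)
\]
is an orthogonal sum and is admissible in the definition of $\delta_m$. Moreover, $\|P_{V'}-P_V\|\to0$ uniformly in $V$. Therefore \eqref{fixed} yields $\Delta\ge\delta_m$. Since $KB_aK=P_V^\perp B_aP_V^\perp$, the first term of \eqref{fatou} yields $\Delta\ge\delta_m'$ in the sequential case.
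\end{proof}

\section{Attainment of lower bound}

For the upper bound we must control the extreme observations. Put
\[
\lambda=\log\frac F{1-F},\qquad\tau=\frac1{\lambda'}=\frac{F(1-F)}f,
\]
and consider the following tail condition.
\begin{itemize}
\item[(T)] For some $\gamma>1/2$, each function $\psi_a''\,\tau^2(1+|\lambda|)^{\gamma}$ is bounded on $J$. In addition, either (i) $f$ is log-concave, or (ii) $\tau\ell'$ is bounded and each $\psi_a$ has finite limits at both ends of $J$.
\end{itemize}
In a location-scale model the scores span the same space as $\ell'$ and $1+x\ell'$. The Gaussian model satisfies (T) with $\gamma=1$, because $\tau^2\sim x^{-2}$ and $|\lambda|\sim x^2/2$. Direct substitution shows that the logistic and Gumbel models satisfy (T) with (i), and that all Student models, including the Cauchy model, satisfy it with (ii).

Let $u_i=i/(n+1)$, $q_i=Q(u_i)$, $U_i=F(x_{(i)})$ and $i_*=\min(i,n+1-i)$. For $h\in\cH\cap C^2(J)$, put
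\[
T_h=\sum_ih'(q_i)x_{(i)},\qquad R_h=\sum_ih(x_i)-T_h .
\]
In case (ii), we omit from $T_h$ the terms with $i_*<i_0$, where $i_0$ is a large constant.

The empirical process $\xi_n(g)=n^{-1/2}\sum_ig(x_i)$, $g\in\cH$, converges in finite-dimensional distributions to the centered Gaussian process $\xi$ with covariance $\ip{\cdot}{\cdot}$. For a symmetric Hilbert--Schmidt operator $A$ with eigenvalues $\alpha_j$ and orthonormal eigenvectors $\phi_j$, let $I_2(A)=\sum_j\alpha_j(\xi(\phi_j)^2-1)$. We use the standard identities \citep[Theorem 4.9]{Janson1997}
\begin{align}\label{chaos}
\E\,I_2(A)^2=2\|A\|^2,\qquad\E[I_2(A)\mid\xi(g),\,g\in V]=I_2(P_VAP_V).
\end{align}
They also appear in a different information-loss problem studied by \citet{Cai2026}.

\begin{lemma}\label{rem}
Assume {\rm(T)}, and let $h\in\cH\cap C^2(J)$ satisfy the requirements placed there on $\psi_a$. Then the form $g\mapsto\frac12\int h''v_g^2f\,dx$ is given by a Hilbert--Schmidt operator $A$, and $R_h-\E R_h\Rightarrow I_2(A)$ jointly with $\xi_n\Rightarrow\xi$, with convergence of second moments.
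\end{lemma}
\begin{proof}
Let $\rho_i=h(x_{(i)})-h(q_i)-h'(q_i)(x_{(i)}-q_i)$. Up to a constant, $R_h=\sum_i\rho_i$. In case (ii), the omitted indices contribute $h(x_{(i)})$ instead. These finitely many terms are bounded and converge in probability to constants, so we discard them.

Regard $h''$ and $\tau$ as functions of the coordinate $t=\lambda(x)$. Then
\[
\rho_i=\int_{\lambda(q_i)}^{\lambda(x_{(i)})}\int_{\lambda(q_i)}^{t}(h''\tau^2)(t')\,\frac{\tau(t)}{\tau(t')}\,dt'\,dt .
\]
The difference $Z_i=\lambda(x_{(i)})-\lambda(q_i)$ has the law of
\[
\log\frac{\Gamma_i}{i}-\log\frac{\Gamma'_{n+1-i}}{n+1-i},
\]
with independent gamma variables of the indicated shapes. Hence $\|Z_i\|_p\lesssim i_*^{-1/2}$ for each $p$.

In case (i), $F/f$ is nondecreasing and $(1-F)/f$ is nonincreasing. On the domain of integration, this gives
\[
\frac{\tau(t)}{\tau(t')}\le\max\Big(\frac{U_i}{u_i},\frac{1-U_i}{1-u_i}\Big),
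\]
and each moment of the right side is bounded. In case (ii), $d\log\tau/dt=1-2F-\tau\ell'$ is bounded, so the ratio is at most $e^{c|Z_i|}$. Its eighth moment is bounded for $i_*\ge i_0$. Finally, $(1+|t'|)^{-\gamma}\le\alpha_i(1+|Z_i|)^\gamma$, where $\alpha_i=(1+|\lambda(q_i)|)^{-\gamma}$. H\"older's inequality gives
\begin{align}\label{rho}
\|\rho_i\|_4\lesssim\alpha_i/i_* .
\end{align}

For $i<j$, the absolute correlation between any square-integrable functions of $U_i$ and of $U_j$ is at most $\{i(n+1-j)/(j(n+1-i))\}^{1/2}\le(i/j)^{1/2}$ \citep{SM1985,PX2013}. Also, $\alpha_i$ increases on the lower half of the indices. Let $\epsilon\le1/4$, and let $\mathcal I$ be any set of retained indices with $i_*\le\epsilon n$. Treating the two tails separately, we obtain, uniformly in $\epsilon$,
\begin{align}\label{tail}
\Var\sum_{i\in\mathcal I}\rho_i\lesssim\sum_{i\le j\le\epsilon n}\frac{\alpha_j^2}{ij}\sqrt{\frac ij}
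\lesssim\sum_{j\le\epsilon n}\frac{\alpha_j^2}j\lesssim\Big(\log\frac1\epsilon\Big)^{1-2\gamma}.
\end{align}

Put $g_u(x)=(u-1\{x\le Q(u)\})/f(Q(u))$, so that $\ip{g_u}{g}=v_g(Q(u))$. On $[\epsilon,1-\epsilon]$, the quantile process $\sqrt n\,(x_{(\lceil nu\rceil)}-Q(u))$ converges weakly in the uniform norm to $\xi(g_u)$, jointly with $\xi_n$ \citep[Chapter 21]{vV}. By Taylor's formula,
\[
\sum_{i_*>\epsilon n}\rho_i\Rightarrow\frac12\int_\epsilon^{1-\epsilon}h''(Q(u))\,\xi(g_u)^2\,du .
\]
The sum is bounded in $L^4$ by \eqref{rho}, so its first two moments converge. The centered limit is $I_2(A^\epsilon)$, where $A^\epsilon=\frac12\int_\epsilon^{1-\epsilon}h''(Q(u))\,g_u\otimes g_u\,du$. By \eqref{chaos} and \eqref{tail}, $A^\epsilon$ is Cauchy in Hilbert--Schmidt norm as $\epsilon\to0$. Its limit $A$ has the required form on compactly supported functions. Another use of \eqref{tail} lets us pass to $\epsilon=0$ in the convergence.
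\end{proof}

\begin{theorem}\label{exact}
A regular model satisfying {\rm(T)} also satisfies {\rm(H)}, and for each fixed $m\ge\nu$,
\[
\lim_{n\to\infty}\Delta_{n,m}=\delta_m .
\]
\end{theorem}
\begin{proof}
Lemma~\ref{rem} gives (H), so only the upper bound remains. Let $V$ have a basis $h_1,\dots,h_m$, where $h_a=\psi_a$ for $a\le\nu$ and each other $h_j$ is a centered $C_c^\infty(J)$ function. By density, such spaces approach the infimum $\delta_m$. By Lemma~\ref{rem}, the statistic $T=(T_{h_1},\dots,T_{h_m})$ has two properties:
\begin{itemize}
\item[(a)] An affine function $\tilde T$ of $T$ equals $(\xi_n(h_j))_{j\le m}+o_P(1)$.
\item[(b)] Each $T_{\psi_a}$ is a function of $T$, up to an error tending to zero in $L^2$.
\end{itemize}
Indeed, $\tilde T=(T-\E T)/\sqrt n$ works in (a), and there is no error in (b). For bounded continuous functions $G_a$, these properties and Lemma~\ref{rem} give
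\begin{align*}
\limsup_n\Delta(T)&\le\lim_n\sum_a\E\big(R_{\psi_a}-\E R_{\psi_a}-G_a(\tilde T)\big)^2\\
&=\sum_a\E\big(I_2(A_a)-G_a(\xi(h_1),\dots,\xi(h_m))\big)^2 .
\end{align*}
By \eqref{chaos}, the infimum over the $G_a$ is $2\sum_a\|A_a-P_VA_aP_V\|^2$.
\end{proof}

{\textbf{Remark}}\quad In the logistic location model, $\psi_1=\sqrt3(2F-1)$, and \eqref{form} becomes
\[
\sqrt3\int_0^1\frac{1-2u}{u(1-u)}\Big(\int_0^uh(Q(t))\,dt\Big)^2du .
\]
In the basis of orthonormal Legendre polynomials of $u$, this form is tridiagonal with zero diagonal, and its squared $(j-1,j)$ entry is $3/(j^2(4j^2-1))$ for $j\ge2$. Summation gives $\delta_1=2(10-\pi^2)$. \citet{Helmers1982} calculated deficiencies for smooth efficient weights in this model, and we claim no novelty for the constant. Theorem~\ref{exact} shows that no choice of weights improves it.

\section{$W$-estimator in Gaussian model}

We now consider $N(\mu,\sigma^2)$ with both parameters unknown. In the proofs we take $\mu=0$ and $\sigma=1$. Let $e_0=1$, $e_1=x$, $e_2=(x^2-1)/\sqrt2,\dots$ be the orthonormal Hermite polynomials, so that $\psi_1=e_1$ and $\psi_2=e_2$. Since $e_j'=\sqrt j\,e_{j-1}$, \eqref{parts} and Parseval's identity give
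\begin{align}\label{herm}
\int e_{j-1}v_hf\,dx=\frac{\ip{h}{e_j}}{\sqrt j},\qquad\int v_h^2f\,dx=\sum_{j\ge1}\frac{\ip{h}{e_j}^2}j .
\end{align}
Hence $A_1=0$ and $A_2e_j=e_j/(\sqrt2\,j)$. Define
\[
H_j=\sum_ix_{(i)}\int_{(i-1)/n}^{i/n}e_{j-1}(Q(u))\,du .
\]
These are the Hermite coefficients of the optimal transport map from $N(0,1)$ to the empirical distribution $\hat p$, an analogue of the L-moments of \citet{Hosking1990}. The pair $(H_1,H_2)$ is the $W$-estimator \eqref{West}.

\begin{theorem}\label{gauss}
For the Gaussian model and each fixed $m\ge2$,
\[
\lim_{n\to\infty}\Delta_{n,m}=\lim_{n\to\infty}\Delta(H_1,\dots,H_m)=\sum_{j>m}\frac1{j^2},
\]
and no sequential linear statistics of dimension $m$ have a smaller lower limit. In particular, the information loss of the $W$-estimator tends to $\delta_2=\pi^2/6-5/4=0.3949\ldots$
\end{theorem}
\begin{proof}
By the min--max principle, the $j$th eigenvalue of the compression of $A_2$ to a subspace of codimension $m$ is at least $1/(\sqrt2(j+m))$. Equality holds for the complement of $V={\rm span}(e_1,\dots,e_m)$, which is invariant under $A_2$. Thus $\delta_m=\delta_m'=\sum_{j>m}j^{-2}$. By Theorem~\ref{lower}, it remains to check (a) and (b) for $(H_1,\dots,H_m)$ with $h_j=e_j$.

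Sorting is $1$-Lipschitz, so the Gaussian Poincar\'e inequality gives
\begin{align}\label{poinc}
\Var\sum_iw_ix_{(i)}\le\sum_iw_i^2 .
\end{align}
For a centered $C_c^\infty$ function $h$, it follows that
\[
\limsup_n\Var\big(\sqrt{nj}\,H_j-T_h/\sqrt n\big)\le\int(e_j'-h')^2f\,dx .
\]
A smooth cutoff of $e_j$ makes both this integral and $|e_j-h|$ arbitrarily small. Since $(T_h-\E T_h)/\sqrt n=\xi_n(h)+o_P(1)$, we obtain $\sqrt{nj}\,(H_j-\E H_j)=\xi_n(e_j)+o_P(1)$, which is (a).

Let $\tau_i$ be the supremum of $\tau(Q(u))$ on $((i-1)/n,i/n)$. On that interval, $|Q(u)-q_i|\le\tau_i|\lambda(Q(u))-\lambda(q_i)|$. Integration gives
\[
\epsilon_n:=n\sum_i\int_{(i-1)/n}^{i/n}(Q(u)-q_i)^2du\lesssim\sum_i\frac{\tau_i^2}{i_*^2}\to0,
\]
because $\tau$ is bounded and vanishes at infinity. By \eqref{poinc},
\begin{align}\label{weights}
\Var(T_{e_2}-\sqrt2\,nH_2)\le2\epsilon_n\to0 .
\end{align}
Together with $T_{e_1}=nH_1$, this is (b).
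\end{proof}

We next translate the loss into risks. Let $C(p,q)$ be the quadratic transportation cost. In a location-scale model, $C(p_\bt,p_{\bt'})=|\bt-\bt'|^2$ for $\bt=(\mu,\sigma)$. Write $\hat\bt=(\hat\mu,\hat\sigma)$ for the $W$-estimator and $\hat\bt_{\rm ML}=(\hat\mu,s)$ for the MLE, where $s^2=n^{-1}\sum_i(x_i-\hat\mu)^2$. Let $s^*$ be the multiple of $s$ that is unbiased for $\sigma$. It has minimum variance among all unbiased estimators. Lloyd's estimator $\hat\sigma_{\rm L}$ has minimum variance among those that are linear in the order statistics.

\begin{theorem}\label{risk}
For the Gaussian model, let $L_n=n\,\E\,C(\hat p,p_{\hat\bt})/\sigma^2$. Then $L_n\sim\log\log n$, and
\begin{align}
\frac{\E\,C(p_\bt,p_{\hat\bt})}{\E\,C(p_\bt,p_{\hat\bt_{\rm ML}})}&=1+\frac{L_n^2+L_n+\pi^2/3-5/2+o(1)}{6n},\label{ratio}\\
\frac{\Var\,\hat\sigma_{\rm L}}{\Var\,s^*}&=1+\frac{\pi^2/6-5/4+o(1)}n .\label{blue}
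\end{align}
The unbiased multiple of $\hat\sigma$ also satisfies \eqref{blue}.
\end{theorem}
\begin{proof}
Expanding the square in the quantile formula for the cost gives $C(\hat p,p_{\bt'})=s^2-\hat\sigma^2+|\bt'-\hat\bt|^2$ for every $\bt'$. Hence
\[
M_n:=nC(\hat p,p_{\hat\bt})=n(s^2-\hat\sigma^2)=nC(\hat p,f)-n\hat\mu^2-n(\hat\sigma-1)^2 .
\]
We have $0\le M_n\le nC(\hat p,f)\le2\sum_i(x_{(i)}-q_i)^2+2\epsilon_n$. Thus \eqref{rho} with $h=e_2$ gives $\|M_n\|_4\lesssim\log n$.

Write $\hat\sigma=s(1-D)$. Here $0\le D\le1$, since $\hat\sigma$ is the covariance of two increasing functions. By Basu's theorem, $D$ is independent of $s$. From
\begin{align}\label{MD}
M_n=ns^2(2D-D^2),\qquad ns^2\sim\chi^2_{n-1},
\end{align}
we get $\|D\|_4\lesssim(\log n)/n$. Consequently $\sqrt n(\hat\sigma-s)\to0$ in $L^4$, and $n\hat\mu^2+n(\hat\sigma-1)^2$ differs from $\xi_n(e_1)^2+\xi_n(e_2)^2/2$ by $o(1)$ in $L^2$. By \eqref{weights}, $nC(\hat p,f)=\sum_ix_i^2-2n\hat\sigma+n$ differs from $\sqrt2R_{e_2}$ by a constant and $o(1)$ in $L^2$. Lemma~\ref{rem} now yields
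\[
\Var\,M_n\to\Var\sum_{j\ge3}\frac{\xi(e_j)^2-1}j=2\delta_2 .
\]
Also $L_n=\E M_n=n\E\,C(\hat p,f)-3/2+o(1)$, and $n\E\,C(\hat p,f)\sim\log\log n$ by Theorem 1 of \citet{BF2020}. Taking the first two moments in \eqref{MD}, we find
\begin{align}\label{Dmom}
2n\,\E D=L_n+O\big((\log n)^2/n\big),\qquad4n^2\,\E D^2=L_n^2+2\delta_2+o(1).
\end{align}
By independence, the difference of the two risks in \eqref{ratio} is
\[
2(\E s-\E s^2)\,\E D+\E s^2\,\E D^2 .
\]
Here $\E s^2=1-1/n$ and $\E s=1-3/(4n)+O(n^{-2})$, and the risk of the MLE is $3/(2n)+O(n^{-2})$. This proves \eqref{ratio}.

Every unbiased estimator $T$ of $\sigma$ satisfies $\Var\,T=\Var\,s^*+\Var(T-s^*)$, and $\Var\,s^*\sim1/(2n)$. For $T=\hat\sigma/\E\hat\sigma=s^*(1-D)/(1-\E D)$, \eqref{Dmom} gives $\Var(T-s^*)\sim\delta_2/(2n^2)$. This is the upper bound in \eqref{blue}.

For the lower bound, note that $\sqrt n\,s$ is the Euclidean norm of the centered sample. Substitute \eqref{affine} and expand the norm to second order. By \eqref{herm}, the quadratic part of $2ns$ is
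\[
\int v_\eta^2f\,dx-\Big(\int v_\eta f\,dx\Big)^2-\Big(\int xv_\eta f\,dx\Big)^2=\sum_{j\ge3}\frac{\ip{\eta}{e_j}^2}j .
\]
Subtracting any linear statistic $T_n$ leaves the quadratic part unchanged. Apply Lemma~\ref{fibre} with $m=0$ to $Y_n=2ns-T_n$, and then refine the grid. We obtain $\liminf_n\Var(2ns-T_n)\ge2\delta_2$. The choice $T_n=2n(\E s)\hat\sigma_{\rm L}$ completes the proof.
\end{proof}

The left side of \eqref{ratio} is the ratio simulated in Figure 3 of \citet{AM2020}. Its excess over one is asymptotic to $(\log\log n)^2/(6n)$. The terms containing $L_n$ come from the downward bias of $\hat\sigma$, which a rescaling removes. The loss in Theorem~\ref{gauss} remains after any transformation of the estimator.

\section{Growing number of linear statistics}

We finally give bounds for finite $n$. The lower bound uses the conditioning of section 3 separately in many short intervals, together with a second-derivative test function in the manner of \citet{Bhatt1946}.

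\begin{lemma}\label{window}
Suppose that $J$ contains $d$ nonoverlapping closed intervals of length $w$, each of probability at least $20/n$. Suppose that on these intervals $|\ell'|\le w^{-1}$, $|\ell''|\le w^{-2}$, and $\psi_a''\ge\kappa>0$ for one fixed $a$. Then, with an absolute constant $c>0$,
\[
\Delta_{n,m}\ge c\,\kappa^2w^4\,(d/72-m).
\]
\end{lemma}
\begin{proof}
Consider an interval $[z,z+w]$ containing $N\ge9$ observations, and let $y$ be the $\lceil N/2\rceil$th smallest of them. There are $N_-\ge4$ observations $z+t_i(y-z)$ to its left and $N_+\ge4$ observations $z+w-t_i(z+w-y)$ to its right. Put $t_i=1$ for $y$ itself. Each observation is then an affine function $x_i(y)$ with slope $t_i\in(0,1]$.

Reveal all the counts, the $t_i$, and the observations that do not lie in such an interval. The variables $y$ of different intervals are conditionally independent, with densities
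\[
\pi(y)=e^{-\phi(y)}\propto(y-z)^{N_-}(z+w-y)^{N_+}\prod_if(x_i(y)).
\]
Extended by zero, $\pi$ is $C^2$ on the line. Put $\Omega^2=\int\phi''^2\pi\,dy$. Integration by parts has no boundary terms because $N_\pm\ge4$. It gives $\int\phi'^2\pi=\int\phi''\pi$ and $\int\phi'^4\pi=3\int\phi'^2\phi''\pi$, whence $\int\phi'^4\pi\le9\Omega^2$. Since $\pi''/\pi=\phi'^2-\phi''$,
\begin{align}\label{info}
\int\frac{\pi'^2}\pi\,dy\le\Omega,\qquad\int\frac{\pi''^2}\pi\,dy\le16\,\Omega^2 .
\end{align}

Call the interval good if $N\ge9$, $\sum_it_i^2\ge N/18$ and $\Omega\le c_1N/w^2$. This event is determined by the revealed data. We claim that it has probability at least $1/72$ for an absolute constant $c_1$.

By Chebyshev's inequality, $N\ge9$ with probability at least $1/2$. Condition on such an $N$. The density $f$ varies by at most a factor $e$ on the interval. Given $y$, the unordered $t_i$ on either side therefore have density at least $1/e$ on $(0,1)$, so $\E\sum_it_i^2\ge N/9$. As this sum is at most $N$, it is at least $N/18$ with probability at least $1/18$. Next,
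\[
|\phi''(y)|\le N\{(y-z)^{-2}+(z+w-y)^{-2}+w^{-2}\}.
\]
The variable $e(y-z)/w$ dominates a ${\rm Beta}(N_-+1,N_++1)$ variable, whose moment of order $-4$ is bounded because $N_-\ge4$ and $N\le2N_-+2$. The same holds at the other end. Thus $\E\,\Omega^2\lesssim N^2/w^4$. By Markov's inequality, the condition on $\Omega$ fails with probability at most $1/36$ for large $c_1$. The claim follows.

Reveal also the $y$ of the intervals that are not good, and work conditionally. For the $g$ good intervals, put $\zeta_j=\sqrt{\Omega_j}\,y_j$, and let $p(\zeta)$ be their product density. A linear statistic $T$ of dimension $m$ is affine in $\zeta$. Let $K$ be the orthogonal projection onto the kernel of its linear part, of rank $r\ge g-m$, and put
\[
Y=\frac1p\sum_{j,l}K_{jl}\,\partial_j\partial_lp .
\]
The sum is the Laplacian of $p$ along the level sets of $T$, so $\E[Y\mid T]=0$. Terms belonging to distinct unordered pairs $\{j,l\}$ are orthogonal. By \eqref{info}, $\E Y^2\le16\sum_{j,l}K_{jl}^2=16r$. The score $S_a$ is a sum of functions of the single $\zeta_j$, with $\partial_j^2S_a\ge\kappa w^2/(18c_1)$. Two integrations by parts give $\E[S_aY]\ge r\kappa w^2/(18c_1)$. By the Cauchy--Schwarz inequality, $\E\,\Var(S_a\mid T)\ge c\kappa^2w^4r$. Averaging over the revealed data proves the lemma.
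\end{proof}

\begin{theorem}\label{finite}
{\rm(i)} If a regular model has a score that is not affine in $x$, then there is $c>0$ such that $\Delta_{n,m}\ge c/m^3$ whenever $1\le m\le cn$. This applies to every regular location-scale model with both parameters unknown.

{\rm(ii)} For the Gaussian model, there are absolute constants $c,c'>0$ such that, whenever $2\le m\le cn$,
\[
c\,\frac{\Lambda^2}{m^3}\le\Delta_{n,m}\le c'\,\frac{\Lambda^2}{m^3},\qquad\Lambda=\min\Big\{m,\log\frac nm\Big\}.
\]
\end{theorem}
\begin{proof}
For (i), choose a compact interval on which $\psi_a''$ is positive, changing the sign of $\psi_a$ if necessary. Divide it into $d$ equal parts, where $d/m$ is a large constant, and apply Lemma~\ref{window}. In a location-scale model, if both $\ell'$ and $x\ell'$ were affine, the location score would be constant and $G_F$ would be singular.

For (ii), we take $c$ so small that $\Lambda\ge1$. Divide $[0,\sqrt\Lambda]$ into $d=144m$ equal parts. The derivative conditions of Lemma~\ref{window} hold because $\Lambda\le m$. Because $\Lambda\le\log(n/m)$, the expected count of each part is at least $\sqrt{n/m}/(144\sqrt{2\pi})$, which exceeds $20$ for small $c$. This proves the lower bound.

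For bounded $m$, the upper bound follows from $\Delta_{n,m}\le\Delta_{n,2}\lesssim1$. Replacing $m$ by a constant multiple changes $\Lambda^2/m^3$ by a bounded factor. It therefore suffices, for $m\ge80$, to find $O(m)$ linear statistics with loss $O(\Lambda^2/m^3)$.

Put $w=\sqrt\Lambda/m$ and $j_0=\lceil\Lambda/\log2\rceil$. For $1\le j\le j_0$, split the indices $n2^{-j-1}<i\le n2^{-j}$ as evenly as possible into $\lceil1/(w\sqrt j)\rceil$ blocks of consecutive indices, discarding empty blocks. Do the same symmetrically in the upper half. There are $O(j_0+\sqrt{j_0}/w)=O(m)$ blocks, and their indices satisfy $i_*\ge m/4\ge20$. Record the first value, the last value and the sum in each block. Record also $\sum_ix_{(i)}$, $\sum_iq_ix_{(i)}$, and the median if $n$ is odd. The remaining indices satisfy $i_*\le ne^{-\Lambda}$. If $\Lambda=\log(n/m)$, there are at most $2m$ of them, and we record all these order statistics.

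The location score is recorded exactly. With $r_i=x_{(i)}-q_i$, the scale score differs from $\sum_ir_i^2/\sqrt2$ by a function of the record. If $\Lambda=m$, the remaining indices contribute a variance $O(1/m)=O(\Lambda^2/m^3)$, by \eqref{tail} with $\gamma=1$. For a block $\mathcal B$ in the lower half with first index $l$, the sum $\sum_{i\in\mathcal B}r_i^2$ differs by a function of the record from
\[
D_{\mathcal B}=\sum_{i\in\mathcal B}(r_i-r_l)^2 .
\]
Define $D_{\mathcal B}$ symmetrically in the upper half. Given the end values of the blocks, the $D_{\mathcal B}$ are independent, by the Markov property of order statistics. Their contribution to the loss is thus $O(\sum_{\mathcal B}\E D_{\mathcal B}^2)$. As $mw^4=\Lambda^2/m^3$, it remains to show $\|D_{\mathcal B}\|_2\lesssim w^2$.

Let $l<i$ lie in a lower block of level $j$. Then $i-l\le l$ and $i-l\lesssim lw\sqrt j$. Since $1/Q'$ is positive and concave, $Q'(u')/Q'(u)$ lies between $u/u'$ and $(1-u)/(1-u')$. Writing the increments of $Q$ as integrals of $Q'$ over linearly parametrized segments, we get
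\[
\frac{x_{(i)}-x_{(l)}}{q_i-q_l}=\frac{U_i-U_l}{u_i-u_l}\,\Theta,
\]
where $\Theta$ lies between the least and the greatest of $u_k/U_k$ and $(1-u_k)/(1-U_k)$ for $k\in\{l,i\}$. Moments of beta variables give $\|\Theta-1\|_8\lesssim l^{-1/2}$, as $l\ge20$. They also show that the first factor on the right is within $O((i-l)^{-1/2})$ of one in $L^8$. On level $j$ we have $\tau^2\lesssim1/j$, so $q_i-q_l\lesssim(i-l)/(l\sqrt j)$. Therefore
\[
\|r_i-r_l\|_4^2\lesssim\frac{(q_i-q_l)^2}{i-l}\lesssim\frac{i-l}{l^2j}.
\]
Summing over the block gives $\|D_{\mathcal B}\|_2\lesssim w^2$.
\end{proof}

\section{Discussion}

A linear statistic can follow the Wasserstein gradient of the expected score, and this is enough for Fisher efficiency. A fixed number of linear statistics can follow only a finite-rank part of its Hessian, and the rest is lost. In the Gaussian model, the Hessian for the scale score is a multiple of the Wasserstein metric. Its two leading eigenvectors relative to the Fisher metric are the location and scale directions. This is why the $W$-estimator, which is defined without reference to the likelihood, is asymptotically the best pair of linear statistics.

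Regularity cannot be dropped from Theorem~\ref{finite}, since two order statistics are sufficient in the uniform model. Two questions are left open. For sequential weights, we have identified the exact limit only in the Gaussian model. Outside location-scale models, the $W$-estimator solves a linear equation whose weights depend on the unknown parameter. It need not be a function of a fixed number of linear statistics, so its information loss requires a separate analysis.

\end{document}
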